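# A rank criterion and faster randomized algorithms for reconstructibility of Boolean control networks with many inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Su proved that a Boolean control network (BCN) is reconstructible iff its weighted pair graph has no complete subgraph. For $n$ state nodes and $m$ input nodes, this gives a test running in time $O(2^{2n+m})$. We replace the graph by a rank condition in dimension at most $2^n$. For a BCN in algebraic form, we check this condition, with one-sided error, in randomized time $O(n^22^{n+m}+2^{\tau n})$. Here $\tau$ is any constant larger than the matrix multiplication exponent $\omega\le 9/4$. When $m\ge\gamma n$, the test is exponentially faster than the pair graph test if $\gamma>\omega-2$, and optimal up to a factor $O(n^2)$ if $\gamma>\omega-1$. We also find a homing input sequence in randomized time $O(2^{n+m}+n2^{3n})$. For large alphabets, these results improve the classical bounds for synchronizing automata as well.

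## 1. Introduction

A system is *reconstructible* if an experimenter who knows its equations, but not its initial state, can apply some input sequence and deduce from the outputs where the system has ended up. Such a sequence is called *homing*. Two questions arise: does a homing input sequence exist, and how can one be found?

For Boolean control networks (BCNs), Fornasini and Valcher [2] studied the stronger requirement that all sufficiently long input sequences be homing. The notion above was studied by Zhang, Zhang and Su [1]. Their main theorem characterizes it by the absence of a complete subgraph in the *weighted pair graph*. With $N=2^n$ states and $M=2^m$ inputs, the resulting test takes time $O(MN^2)$, although the transition table has only $MN$ entries. Later work on network aggregations [4] uses the same test as its building block.

A BCN with constant output is reconstructible iff it is a synchronizing automaton. Even in that special case, the survey [7, Section 2.6] from August 2026 lists the $O(MN^2)$ pair algorithm of Černý [5] and Eppstein [6] as the best known. A reset word can be found in time $O(MN^2+N^3)$ [6]. Kiefer and Ryzhikov [8] obtained the same bound for words of minimum rank.

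The target of this paper is to remove the term $MN^2$. Let $\omega$ be the exponent of matrix multiplication. We prove the following results, without assumptions on connectivity or on the output map.

1. A BCN is reconstructible iff a stationary vector on its recurrent states generates the whole space under the transition matrices and one diagonal output matrix (Theorem 3.2).
2. For every constant $\tau>\omega$, reconstructibility can be determined with one-sided error in randomized time $O(MN\log^2N+N^\tau)$ (Theorem 4.6, the main result).
3. Every bounded-error algorithm needs $\Omega(MN)$ accesses to the transition table in the worst case (Proposition 4.8).
4. A homing input sequence, if one exists, can be found in randomized time $O(MN+N^3\log N)$ (Theorem 5.1). This is optimal for $M\ge N^2\log N$.

By the recent bound $\omega\le9/4$ [22, 23], the second result is an exponential improvement when $m\ge\gamma n$ for a constant $\gamma>1/4$, and it is nearly optimal when $\gamma>5/4$. For $m=n$, the cost falls from $2^{3n}$ to $2^{(2.25+\varepsilon)n}$. With the earlier bound $\omega<2.372$ [24], the two thresholds are $0.372$ and $1.372$. We obtain no improvement in running time for $m\le(\omega-2)n$. In particular, the question for fixed alphabets [7, Open Problem 13] remains open.

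The closest earlier result to our criterion is that of Berlinkov and Szykuła [9, Criterion 1], which covers strongly connected automata without outputs. Our proof adapts the weight argument of Friedman [10] and Kari [11] to classes of indistinguishable states.

The criterion alone saves no time, since applying all $M$ inputs to $N$ basis vectors already costs $MN^2$. We therefore show that, after adding polylogarithmically many random auxiliary matrices, only $O(\log N)$ rounds need the individual inputs. Several earlier ideas enter here. Random combinations of letters are used for weighted automata in [12], and repeated squaring is used for a single matrix in [13]. Our two algebraic lemmas use the rank of a product across a cut, as in Nisan [14], and are related to the rank concentration method of [15, 16]. We also use Freivalds' test [17] and sampling in the style of Clarkson [18].

Section 2 fixes the notation. Section 3 proves the rank criterion. Section 4 contains the main algorithm and the lower bounds. Section 5 constructs homing input sequences, and Section 6 concludes.

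## 2. Preliminaries

We use the following notation.

- $[a,b]$: the integers from $a$ to $b$.
- $\delta_N^i$: the $i$-th column of the identity matrix $I_N$.
- $\delta_N[i_1,\dots,i_k]$: the logical matrix with columns $\delta_N^{i_1},\dots,\delta_N^{i_k}$.
- $\mathbf 1_K$: the indicator row vector of a set $K$. For a column vector $\pi$, we write $\pi(K)=\mathbf 1_K\pi$.
- $X^\perp$: the space of row vectors annihilating a space $X$ of column vectors.
- $\mathbb F_p$: the field with $p$ elements, $p$ prime.

### 2.1. Boolean control networks and reconstructibility

A BCN in algebraic form [3] is

$$x(t+1)=L\ltimes u(t)\ltimes x(t),\qquad y(t)=Hx(t),\tag{2.1}$$

where $L=[L_1,\dots,L_M]$, each $L_j$ is an $N\times N$ logical matrix, and $H$ is a logical matrix with $N$ columns. Input $\delta_M^j$ sends $x(t)$ to $L_jx(t)$. Our algorithms do not need $N$ and $M$ to be powers of $2$. We assume $N\ge2$.

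We identify states with $[1,N]$, inputs with $[1,M]$, and outputs with positive integers. The output of state $x$ is $h(x)$. For an input sequence $U=u_0\dots u_{\ell-1}$, the state reached from $x$ is $xU$, and the corresponding output sequence is $h(x),h(xu_0),\dots,h(xU)$.

**Definition 2.1** ([1]). An input sequence $U$ *resolves* states $x,x'$ if $xU=x'U$ or their output sequences under $U$ differ. It is *homing* if it resolves every pair of states. A BCN is *reconstructible* if it has a homing input sequence.

The vertices of the weighted pair graph are the pairs of distinct states with equal outputs. There is an edge labeled $j$ from $\{x,x'\}$ to $\{xj,x'j\}$ whenever the latter is a vertex. A nonempty subgraph is *complete* if each of its vertices has, for every input, an outgoing edge inside the subgraph.

### 2.2. Generated subspaces and the model of computation

For $N\times N$ matrices $A_1,\dots,A_a$ and a vector $z$, let

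$$\langle z\mid A_1,\dots,A_a\rangle$$

be the smallest subspace that contains $z$ and is invariant under every $A_j$. It is spanned by the vectors $Wz$, where $W$ is a product of at most $N-1$ of the matrices. Indeed, as the allowed length increases, the span grows strictly until it becomes invariant.

Vectors over an extension of a field $\mathbb F$ are *generic over* $\mathbb F$ if all their entries together are algebraically independent over $\mathbb F$.

We use a random access machine with words of logarithmic length and access to random bits. Logical matrices are given by their lists of indices.

The exponent $\omega$ is the same over $\mathbb Q$ and over $\mathbb C$. For each $\sigma>\omega$, a fixed recursive bilinear algorithm with rational coefficients multiplies $N\times N$ matrices in $O(N^\sigma)$ operations [19, Chapter 15]. It therefore works over $\mathbb F_p$ for all sufficiently large $p$. For matrices with $O(N)$ rows and columns, the same number of field operations suffices to solve a linear system and to compute bases of the column space and the kernel [20].

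We also use the Schwartz–Zippel lemma [21]: a nonzero polynomial of total degree $e$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $e/p$.

## 3. Preliminary results: a rank criterion for reconstructibility

### 3.1. Recurrent states and stationary vectors

A state is *recurrent* if it can be reached from every state that it can reach. The recurrent states form the terminal strongly connected components of the state transition graph. They are closed under all inputs, so they define a network, which we call the *recurrent part*.

Two recurrent states are *equivalent* if they have the same output sequence under every input sequence. A *class* is an equivalence class of this relation. A set $K$ of states is *mergeable* if $|KU|\le1$ for some $U$.

**Proposition 3.1.** *A BCN is reconstructible iff every class is mergeable. In particular, it is reconstructible iff its recurrent part is.*

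*Proof.* "only if": A homing input sequence merges each class.

"if": Given two states, drive the first into the recurrent part, and then drive the image of the second there too. The two resulting states are either inequivalent or contained in a mergeable set. Hence every pair can be resolved.

A pair resolved by $U$ is resolved by every extension of $U$. Go through all pairs $x,x'$, each time appending to the current sequence $U$ a sequence that resolves $xU,x'U$. The final sequence is homing. ∎

For the rest of this section we pass to the recurrent part, keeping the symbols $N$, $L_j$ and $h$. A nonempty set $J$ of inputs is *connecting* if every component remains strongly connected when only inputs from $J$ are used. For instance, $[1,M]$ is connecting.

Choose one state in each component as its *root*. Let $\lambda_1,\dots,\lambda_M\ge0$ be weights whose support is connecting, and put

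$$\Lambda=\sum_{j=1}^M\lambda_j(I_N-L_j).$$

Let $\Lambda'$ be the principal submatrix of $\Lambda$ on the non-root states.

After normalization, $\sum_j\lambda_jL_j$ is a direct sum of irreducible column-stochastic matrices. By the Perron–Frobenius theorem, each summand has a positive fixed vector, unique up to scaling, and its proper principal submatrices have spectral radius less than $1$. Hence $\Lambda'$ is nonsingular. Moreover, any positive values at the roots extend uniquely to a positive vector $\pi$ with $\Lambda\pi=0$. Its non-root part $\pi'$ is determined by

$$\Lambda'\pi'=\beta,\qquad \beta_x=-\sum_{x'\text{ a root}}\Lambda_{xx'}\pi_{x'}.\tag{3.1}$$

### 3.2. The criterion

Put $D=\operatorname{diag}(h(1),\dots,h(N))$.

**Theorem 3.2.** *Consider the recurrent part of a BCN. Let $J$ be connecting, and let $\pi$ be a positive vector with $\sum_{j\in J}L_j\pi=|J|\pi$. The BCN is reconstructible iff*

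$$\langle\pi\mid L_1,\dots,L_M,D\rangle=\mathbb R^N.\tag{3.2}$$

*Proof.* "only if": The coordinate projection $D_y$ onto the states with output $y$ is a polynomial in $D$. Let $U=u_0\dots u_{\ell-1}$ be homing, and let $y_0,\dots,y_\ell$ be the output sequence of a state $x$ under $U$. The vector

$$D_{y_\ell}L_{u_{\ell-1}}\cdots D_{y_1}L_{u_0}D_{y_0}\pi$$

is the sum of $\pi_{x'}\delta_N^{x'U}$ over all $x'$ with this output sequence. It is therefore a positive multiple of $\delta_N^{xU}$. Since $x$ can be reached from $xU$, the generated subspace contains $\delta_N^x$. This holds for every $x$.

"if": We first treat a positive vector $\pi$ with $\sum_j\lambda_jL_j\pi=\pi$, where all $\lambda_j$ are positive and sum to $1$. Suppose the BCN is not reconstructible. We show that (3.2) fails.

Call a class *bad* if it is not mergeable. Bad classes exist by Proposition 3.1. For a class $C$, the set $CU$ lies in a single class, denoted by $C^U$. If $C$ is bad, then so is $C^U$. By recurrence, for every input $j$ there is a $U$ with $C^{jU}=C$. Thus $C$ is bad iff $C^j$ is bad.

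Let

$$\mu=\max\{\pi(K)/\pi(C): C\text{ is bad and }K\subseteq C\text{ is mergeable}\}.$$

Then $0<\mu<1$. Call $(K,C)$ *extremal* if it attains this maximum, and put $f_{K,C}=\mathbf 1_K-\mu\mathbf 1_C$. This row vector is nonzero, and $f_{K,C}\pi=0$.

Fix an extremal pair $(K,C)$. For each class $C'$ and input $j$ with $(C')^j=C$, put

$$K_{C',j}=\{x\in C':xj\in K\}.$$

The class $C'$ is bad and $K_{C',j}$ is mergeable, so $\pi(K_{C',j})\le\mu\pi(C')$. Stationarity gives

$$0=f_{K,C}\pi=\sum_j\lambda_j\sum_{C':\,(C')^j=C}\bigl(\pi(K_{C',j})-\mu\pi(C')\bigr).$$

All terms are nonpositive, so all vanish. Hence every pair $(K_{C',j},C')$ is extremal. Now

$$f_{K,C}L_j=\sum_{C':\,(C')^j=C}f_{K_{C',j},C'},$$

and $f_{K,C}D$ is a multiple of $f_{K,C}$, because $h$ is constant on $C$. The span of the vectors $f_{K,C}$, over all extremal pairs, is thus invariant under right multiplication by $L_1,\dots,L_M,D$. It is nonzero and annihilates $\pi$, so it annihilates the subspace generated by $\pi$. Therefore (3.2) fails.

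Now let $\pi$ be as in the statement, and assume (3.2). There are products $W_1,\dots,W_N$ of the generators with $\det[W_1\pi,\dots,W_N\pi]\ne0$. Give weight $1$ to the inputs in $J$ and weight $\varepsilon>0$ to the others. Let $\pi^\varepsilon$ be the corresponding stationary vector that agrees with $\pi$ at the roots. System (3.1) is nonsingular also at $\varepsilon=0$, so $\pi^\varepsilon\to\pi$ as $\varepsilon\to0$. For small $\varepsilon$, the determinant remains nonzero with $\pi^\varepsilon$ in place of $\pi$. By the case already treated, the BCN is reconstructible. ∎

### 3.3. An illustrative example

**Example 3.3.** Take the network of [2] that is examined in [1]:

$$L=\delta_5[1,4,3,5,4,2,3,3,4,4],\qquad H=\delta_2[1,1,2,1,2].$$

Its terminal components are $\{3\}$ and $\{4,5\}$. On the states $3,4,5$, with $J=\{1,2\}$, we may take $\pi=(1,2,1)^T$. Then $L_1\pi=(1,1,2)^T$ and $D\pi=(2,2,2)^T$. These three vectors have determinant $2$, so the network is reconstructible.

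Stationarity cannot be dropped. Consider two states with equal outputs that are swapped by every input. This network is not reconstructible, although $(1,2)^T$ generates $\mathbb R^2$.

## 4. Main results: using the rank criterion to determine reconstructibility

Throughout this section,

$$s=\lceil\log_2N\rceil,\qquad r=s^2+s+2,\qquad d=(s+1)(s^2+3s+1).$$

### 4.1. How to shorten the products

A *chain* of length $\ell$ over a field $\mathbb F$ is a multilinear map

$$P(v_1,\dots,v_\ell)=F_0S(v_1)F_1\cdots S(v_\ell)F_\ell z,$$

where $S:\mathbb F^a\to\mathbb F^{N\times N}$ is linear, the $F_i$ are $N\times N$ matrices over $\mathbb F$, and $z\in\mathbb F^N$. Fixing some arguments of a chain gives a shorter chain.

The first lemma says that a few distinct arguments suffice to obtain a nonzero value.

**Lemma 4.1.** *Let $P$ be a chain of length $\ell\le2^t$ over $\mathbb F$, and let $f$ be a row vector over $\mathbb F$ with $fP\not\equiv0$. There is a map $c:[1,\ell]\to[1,1+ts]$ such that*

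$$fP(\xi_{c(1)},\dots,\xi_{c(\ell)})\ne0$$

*for vectors $\xi_1,\dots,\xi_{1+ts}$ generic over $\mathbb F$.*

*Proof.* We use induction on $t$, for all fields at once. The case $t=0$ is immediate.

Let $t\ge1$ and $k=1+(t-1)s$. Split the arguments into a left and a right part, each of length at most $2^{t-1}$. Regard the right arguments as generic vectors, and apply the induction hypothesis to the left part over the field they generate. This fills the left part with generic vectors from a list $\xi=(\xi_1,\dots,\xi_k)$. Next apply the hypothesis over $\mathbb F(\xi)$ to the right part, with a new list $\eta=(\eta_1,\dots,\eta_k)$. We obtain a nonzero polynomial

$$\phi(\xi,\eta)=\alpha(\xi)\,\alpha'(\eta),$$

where $\alpha$ is a row vector and $\alpha'$ is a column vector, both of length $N$.

For $Z\subseteq[1,k]$, let $\xi^Z$ be the list obtained from $\xi$ by replacing $\xi_i$ with $\eta_i$ for all $i\in Z$. Choose an inclusion-minimal set $Z_0$ with $\phi(\xi,\xi^{Z_0})\ne0$. Consider the matrix

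$$\bigl(\phi(\xi^Z,\xi^{Z'})\bigr)_{Z,Z'\subseteq Z_0}.$$

Its rank is at most $N$. Exchanging $\xi_i$ and $\eta_i$ for all $i\in Z$ turns its $(Z,Z')$ entry into $\phi(\xi,\xi^{Z\triangle Z'})$. By minimality, that entry is nonzero exactly when $Z'=Z_0\setminus Z$. So the rank is $2^{|Z_0|}$, and $|Z_0|\le s$.

The nonzero value $\phi(\xi,\xi^{Z_0})$ uses at most $k+s=1+ts$ generic vectors. ∎

We need to span all values of a chain with one fixed list of vectors. This is possible if a few arguments are allowed to lie outside the list.

**Lemma 4.2.** *Let $P$ be a chain of length at most $2^s$ over an infinite field $\mathbb F$. Let $b_1,\dots,b_r$ be generic over $\mathbb F$, and put $\mathbb K=\mathbb F(b_1,\dots,b_r)$. The $\mathbb K$-span of all values of $P$ is spanned by the values in which at most $s$ arguments are standard basis vectors and all other arguments belong to $\{b_1,\dots,b_r\}$.*

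*Proof.* Call a tuple of arguments *mixed* if each of its members is a standard basis vector or one of the $b_k$. Its *weight* is the number of members of the first kind.

Suppose the lemma is false. Then some row vector $f$ over $\mathbb K$ annihilates the values at all mixed tuples of weight at most $s$, while $fP\not\equiv0$. By multilinearity, $fP$ is nonzero at some mixed tuple. Choose one of least weight $w$. Then $w\ge s+1$. Let $E$ be the set of positions of its standard basis vectors.

*Step 1: freeing $s+1$ generic vectors.* Put $B=[b_1,\dots,b_r]$ and $r_0=s^2+1$. Keep the arguments in $E$ fixed, and write each other argument as $Bg$ with its own vector $g\in\mathbb K^r$. This gives a chain over $\mathbb K$ that $f$ does not annihilate. By Lemma 4.1, we can assign to the positions outside $E$ vectors from $Bg_1,\dots,Bg_{r_0}$ so that $fP$ becomes a nonzero polynomial in $g_1,\dots,g_{r_0}$.

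Multiply this polynomial by $\det[g_1,\dots,g_r]$. Since $\mathbb F$ is infinite, the product is nonzero at some matrix $G=[g_1,\dots,g_r]$ with entries in $\mathbb F$. As $G$ is invertible, the columns $b'_1,\dots,b'_r$ of $BG$ are generic over $\mathbb F$ and generate $\mathbb K$. Put

$$\mathbb F'=\mathbb F(b'_1,\dots,b'_{r_0}),\qquad \xi_i=b'_{r_0+i}\quad(i\in[1,s+1]).$$

Then $\xi=(\xi_1,\dots,\xi_{s+1})$ is generic over $\mathbb F'$, and $\mathbb K=\mathbb F'(\xi)$.

Fill the positions outside $E$ with the assigned vectors from $b'_1,\dots,b'_{r_0}$. Release $s+1$ of the positions in $E$, and keep the others fixed. We get a multilinear map $P'(v_1,\dots,v_{s+1})$ with coefficients in $\mathbb F'$ such that

(a) $fP'\not\equiv0$;

(b) for each $i$, substituting $v_i=\xi_i$ makes $fP'$ identically zero.

Property (a) follows from the choice of $G$. For (b), expand every $b'_k$ in terms of $b_1,\dots,b_r$, and expand the remaining free arguments in the standard basis. Only mixed tuples of weight $w-1$ occur.

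*Step 2: a rank contradiction.* Take $\eta=(\eta_1,\dots,\eta_{s+1})$ generic over $\mathbb K$. For $Z\subseteq[1,s+1]$, define $\xi^Z$ as in the previous proof. Let $f^Z$ be the image of $f$ under the field isomorphism $\mathbb F'(\xi)\to\mathbb F'(\xi^Z)$ that fixes $\mathbb F'$ and sends $\xi$ to $\xi^Z$. This isomorphism fixes $P'$, so (a) and (b) hold for $f^Z$ and $\xi^Z$. Consider the matrix

$$\bigl(f^ZP'(\xi^{Z'})\bigr)_{Z,Z'\subseteq[1,s+1]}.$$

If $Z'$ is not the complement of $Z$, then $\xi^Z$ and $\xi^{Z'}$ agree in some position, and the entry is zero by (b). If $Z'$ is the complement of $Z$, then $\xi^{Z'}$ is generic over $\mathbb F'(\xi^Z)$, and the entry is nonzero by (a). So the matrix has rank $2^{s+1}>N$. But it is the product of a matrix with $N$ columns and a matrix with $N$ rows, a contradiction. ∎

Let $A_1,\dots,A_a$ be $N\times N$ matrices over $\mathbb F_p$, one of which is $I_N$. For $k\in[1,r]$ and $i\in[1,s]$, define the *auxiliary matrices*

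$$B_{0,k}=\sum_{j=1}^a\theta_{0,k,j}A_j,\qquad B_{i,k}=\sum_{j,j'=1}^r\theta_{i,k,j,j'}B_{i-1,j}B_{i-1,j'}.\tag{4.1}$$

A product of original and auxiliary matrices is *short* if it has at most $d$ factors, of which at most $s$ are original matrices $A_j$.

**Proposition 4.3.** *Let $z\in\mathbb F_p^N$ and $\mathcal K=\langle z\mid A_1,\dots,A_a\rangle$. Choose the coefficients in (4.1) independently and uniformly from $\mathbb F_p$. With probability at least $1-4dN^2/p$, the vectors $Wz$ with $W$ short span $\mathcal K$.*

*Proof.* First let the coefficients be indeterminates. Let $\mathbb E_i$ be the field generated, over the algebraic closure of $\mathbb F_p$, by the coefficients whose first index is less than $i$. Let $\mathcal G_0$ be the list of the $A_j$. For $i\ge1$, let $\mathcal G_i$ be the list of the products $B_{i-1,j}B_{i-1,j'}$. Write $S_i(v)$ for the linear combination of $\mathcal G_i$ with coefficient vector $v$. Then $B_{i,k}=S_i(\theta_{i,k})$, where the vectors $\theta_{i,1},\dots,\theta_{i,r}$ are generic over $\mathbb E_i$.

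A *template of level $i$* is a formal product of slots and fixed factors. Each fixed factor is an $A_j$ or a $B_{i',k}$ with $i'<i$. Filling the slots with matrices $S_i(v)$ and applying the product to $z$ gives a chain over $\mathbb E_i$. Its values lie in $\mathcal K\otimes\mathbb E_i$. A *run* is a maximal block of consecutive slots.

We claim that, for each $i\in[0,s+1]$, the space $\mathcal K\otimes\mathbb E_i$ is spanned by values of templates of level $i$ that have

- at most $2^{s-i}$ slots, forming at most $1+is$ runs;
- at most $i(s^2+3s+1)$ fixed factors, of which at most $s$ are original.

For $i=0$, take the template consisting of $2^s$ slots. It suffices because $2^s\ge N$ and $I_N$ is among the $A_j$.

Assume the claim for some $i\le s$, and apply Lemma 4.2 to each template with $b_k=\theta_{i,k}$. Over $\mathbb E_{i+1}$, it is enough to consider fillings in which at most $s$ slots hold members of $\mathcal G_i$ and all other slots hold matrices $B_{i,k}$. We turn each such filling into a value of a template of level $i+1$ in three steps.

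1. Declare the inserted members of $\mathcal G_i$ fixed. This adds at most $s$ original factors if $i=0$, and at most $2s$ auxiliary factors otherwise. The number of runs becomes at most $1+(i+1)s\le s^2+s+1$.
2. In every run of odd length, declare the last factor fixed. This adds at most $s^2+s+1$ auxiliary factors and creates no new run.
3. Group the remaining factors of each run into consecutive pairs. The product of a pair belongs to $\mathcal G_{i+1}$, so it fills one slot of level $i+1$.

The number of slots is at least halved, and the claim follows. At level $s+1$ no slot remains. Thus, with indeterminate coefficients, the short products applied to $z$ span $\mathcal K\otimes\mathbb E_{s+1}$.

Choose $\dim\mathcal K$ independent vectors $Wz$ with $W$ short, and a nonzero maximal minor of the matrix they form. The entries of $B_{i,k}$ have degree at most $2^{i+1}-1<4N$ in the coefficients. The minor is therefore a nonzero polynomial over $\mathbb F_p$ of degree at most $4dN^2$. After any substitution from $\mathbb F_p$, all vectors $Wz$ lie in $\mathcal K$. The Schwartz–Zippel lemma completes the proof. ∎

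### 4.2. How to apply all inputs to a subspace

Proposition 4.3 leaves $s$ rounds in which the original matrices are needed. Each round must be done without applying every matrix to a whole basis. Fix a constant $\sigma$ with $\omega<\sigma\le3$, and let $p$ be large enough for the algorithms of Section 2.2.

**Lemma 4.4.** *Suppose each $A_j$ is given by a list of at most $N$ nonzero entries. From a basis of $X\subseteq\mathbb F_p^N$, one can compute a basis of a space $Y$ with*

$$X\subseteq Y\subseteq X+\sum_{j=1}^aA_jX$$

*in an expected number $O(aN+N^\sigma\log(2a))$ of operations. The second inclusion is an equality with probability at least $1-4a/p$.*

*Proof.* Start with $Y=X$ and $\mathcal A=[1,a]$. While $\mathcal A$ is nonempty, do the following.

1. Draw $4N$ independent vectors $A_jx$, with $j$ uniform in $\mathcal A$ and $x$ uniform in $X$. Add them to $Y$.
2. Draw $x\in X$ and $g\in Y^\perp$ independently and uniformly. Delete from $\mathcal A$ every $j$ with $gA_jx=0$.

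The stated inclusions always hold. The random vectors of $X$ in step 1 are obtained by one matrix product, so an iteration costs $O(N^\sigma+|\mathcal A|N)$ operations.

Condition on the situation at the start of an iteration, and imagine one extra sample in step 1. Let $q_t$ be the probability that sample $t$ increases the dimension of $Y$. The samples are independent and identically distributed, so $q_t$ is nonincreasing. Also $\sum_tq_t\le N$. Hence $q_{4N+1}\le1/4$.

Call $j\in\mathcal A$ *unfinished* if $A_jX\not\subseteq Y$ after step 1. For such a $j$, a uniform $x\in X$ satisfies $A_jx\notin Y$ with probability at least $1/2$. So the expected fraction of unfinished indices is at most $1/2$. Step 2 deletes all other indices. After $t$ iterations, the expected size of $\mathcal A$ is thus at most $a2^{-t}$. The expected number of iterations is $O(\log(2a))$, and the expected total number of tests in step 2 is at most $2a$.

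Conditioned on everything before step 2, a given unfinished index is deleted with probability at most $2/p$. So with probability at least $1-4a/p$, no unfinished index is ever deleted. In that case the final $Y$ contains every $A_jX$. ∎

### 4.3. Determining reconstructibility

We prepare a BCN as follows, in time $O(MN+N^2)$.

Pass to the recurrent part, again keeping the symbols. If it has one state, the BCN is reconstructible. Otherwise, renumber the outputs so that they lie in $[1,N]$. In each component, find one spanning tree directed away from the root and one directed toward it. Taking one input for each tree edge, together with input $1$, gives a connecting set $J$ with $|J|\le2N$.

Give weight $1$ to the inputs in $J$ and weight $0$ to the others. Form system (3.1) with value $1$ at every root. Let $\pi$ denote the resulting rational stationary vector, and put $\kappa=\det\Lambda'$, where an empty determinant is $1$. Finally, put

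$$(A_1,\dots,A_a)=(L_1,\dots,L_M,D,I_N),\qquad a=M+2.$$

If $p\nmid\kappa$, solving (3.1) over $\mathbb F_p$ gives the reduction $z$ of $\pi$ modulo $p$.

**Lemma 4.5.**

(i) *If $p\nmid\kappa$ and $z$ generates $\mathbb F_p^N$ under some of the $A_j$, then $\pi$ generates $\mathbb R^N$ under the same matrices.*

(ii) *If the BCN is reconstructible, then all but $O(N^2\log N)$ primes $p$ satisfy $p\nmid\kappa$ and $\langle z\mid A_1,\dots,A_a\rangle=\mathbb F_p^N$.*

*Proof.* By Cramer's rule, $\kappa\pi$ is an integer vector. For products $W_1,\dots,W_N$ of the matrices, the number

$$\kappa'=\det[W_1\kappa\pi,\dots,W_N\kappa\pi]$$

is an integer. If it is nonzero modulo $p$, it is nonzero. This proves (i).

For (ii), Theorem 3.2 provides products of length less than $N$ with $\kappa'\ne0$. We bound each determinant by the product of the $1$-norms of its columns. The columns of $\Lambda'$ have norm at most $4N$, and $\|\beta\|_1\le2N^2$. Hence $\kappa$ and the entries of $\kappa\pi$ are at most $(4N)^N$ in absolute value. Each $A_j$ increases the $1$-norm by a factor of at most $N$, so $\|W_i\kappa\pi\|_1\le(2N)^{2N}$. Therefore

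$$0<|\kappa\kappa'|\le(2N)^{4N^2}.$$

Every prime not dividing $\kappa\kappa'$ has the required properties. ∎

Put $T=c_0(MN)^4$, where $c_0$ is a sufficiently large constant.

**Algorithm 1.** Determining reconstructibility by the rank criterion.

*Require:* A BCN (2.1).

*Ensure:* "Yes" or "No", with the guarantee of Theorem 4.6.

1. Prepare the BCN as above. If its recurrent part has one state, return "Yes".
2. Choose a uniformly random prime $p\in[T,2T]$. If $\Lambda'$ is singular modulo $p$, return "No". Otherwise compute $z$.
3. Compute the matrices (4.1) with uniformly random coefficients. Put $X=\operatorname{span}(z)$.
4. Repeat $s+1$ times:
   - (a) perform $d$ times the update $X:=X+\sum_{i,k}B_{i,k}X$;
   - (b) replace $X$ by the space $Y$ of Lemma 4.4.
5. Return "Yes" if $\dim X=N$, and "No" otherwise.

We can now prove the main result.

**Theorem 4.6.** *For every constant $\tau>\omega$, there is a randomized algorithm that determines the reconstructibility of a BCN (2.1) in time*

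$$O(MN\log^2N+N^\tau),$$

*which is $O(n^22^{n+m}+2^{\tau n})$ for $n$ state nodes and $m$ input nodes. If the BCN is not reconstructible, the answer is always "No". If it is reconstructible, the answer is "Yes" with probability at least $2/3$.*

*Proof.* Run Algorithm 1 with $\omega<\sigma<\min\{\tau,3\}$.

*Correctness.* The space $X$ always lies in $\langle z\mid A_1,\dots,A_a\rangle$. By Lemma 4.5(i) and Theorem 3.2, the answer "Yes" is always correct.

Suppose the BCN is reconstructible. If all calls to Lemma 4.4 succeed, the final $X$ contains $Wz$ for every short product $W$. There are $\Omega(T/\log T)$ primes in $[T,2T]$. By Lemma 4.5(ii), Proposition 4.3 and Lemma 4.4, the probability of "No" is at most

$$O\!\left(\frac{N^2\log N\log T}{T}\right)+\frac{4dN^2}{T}+\frac{4a(s+1)}{T}.$$

This is at most $1/12$ when $c_0$ is large enough.

*Running time.* Rejection sampling with a polynomial-time primality test [27] finds $p$ in expected time polynomial in $\log(MN)$. A field element occupies $O(1)$ words, so additions and multiplications take constant time. Inversions take time $O(\log p)$ and occur only in the dense linear algebra.

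The original matrices are scanned in two places. Forming the $r$ matrices $B_{0,k}$ takes $O(rMN)$ time for the scans. The tests in step 4(b) take $O(sMN)$ expected time in total. Together these give $O(MN\log^2N)$.

The remaining work consists of an expected number $\log^{O(1)}(MN)$ of dense matrix computations, each with $O(N^\sigma)$ field operations. It costs $N^\sigma\log^{O(1)}(MN)$. This is $O(N^\tau)$ if $M\le N^4$, and $O(M)$ otherwise.

Finally, stop and return "No" if the run exceeds four times the bound on its expected time. By Markov's inequality, the total error probability is at most $1/12+1/4=1/3$. ∎

Running the algorithm $t$ times reduces the error probability to $3^{-t}$. Taking a constant output gives the following consequence.

**Corollary 4.7.** *For every constant $\tau>\omega$, one can decide whether a complete deterministic automaton with $N$ states and $M$ letters is synchronizing in randomized time $O(MN\log^2N+N^\tau)$, with one-sided error.*

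### 4.4. Computational complexity analysis

Let $m=\lceil\gamma n\rceil$ for a constant $\gamma>0$. The pair graph test has exponent $(2+\gamma)n$. Up to an arbitrarily small multiple of $n$, Theorem 4.6 has exponent

$$\max\{1+\gamma,\ \omega\}\,n.$$

We show next that the term $1+\gamma$ is necessary. Recall that the randomized strong exponential time hypothesis (cf. [26]) says the following: for every $\varepsilon>0$, there is a $k$ such that $k$-SAT on $v$ variables has no bounded-error algorithm running in time $2^{(1-\varepsilon)v}\operatorname{poly}(v)$. Like the reduction of [25] used in [1], our construction is built on a binary counter.

**Proposition 4.8.**

(i) *Let $N=2^n\ge4$ and $M=2^m$. Every algorithm that determines reconstructibility with error probability at most $1/3$ reads, on some BCN, at least $MN/6$ columns of $L$ in expectation.*

(ii) *Assume the randomized strong exponential time hypothesis, and fix $\varepsilon>0$ and a rational $\gamma>0$. For BCNs given by Boolean formulas, with $m=\lceil\gamma n\rceil$, no bounded-error algorithm determines reconstructibility in time $2^{(1-\varepsilon)(n+m)}$ times a polynomial in the length of the formulas.*

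*Proof.* Let $\varphi:\{0,1\}^{n-1}\times\{0,1\}^m\to\{0,1\}$. Consider the BCN with constant output whose states are pairs $(b,\xi)$, where $b$ is a bit and $\xi$ is an integer modulo $2^{n-1}$. Input $u$ acts by

$$(b,\xi)\longmapsto\begin{cases}(0,\xi+1),&\text{if }b=0\text{ and }\varphi(\xi,u)=0,\\(1,0),&\text{otherwise.}\end{cases}$$

If $\varphi\equiv0$, every input permutes the states with $b=0$, so the BCN is not reconstructible. Otherwise every state can reach the absorbing state $(1,0)$, and the BCN is reconstructible by Proposition 3.1.

(i) Each of the $MN/2$ functions with exactly one satisfying assignment gives a matrix $L$ that differs from the matrix for $\varphi\equiv0$ in one column. These columns are distinct. The algorithm behaves identically on the two matrices until it reads that column, while its acceptance probabilities differ by at least $1/3$. On $\varphi\equiv0$, it therefore reads each of these columns with probability at least $1/3$.

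(ii) Let $\varphi$ be a $k$-CNF formula on $v$ variables. After adding $O(1)$ unused variables, we can arrange that $n+m=v+O(1)$ and $m=\lceil\gamma n\rceil$. The BCN has formulas of polynomial length, and it is reconstructible iff $\varphi$ is satisfiable. ∎

Thus, for $\gamma>\omega-1$, Theorem 4.6 is optimal up to a factor $O(n^2)$ for BCNs in algebraic form. A BCN given by formulas can be put into algebraic form with $2^{n+m}$ evaluations. So in the same range, the exponent is conditionally optimal for that representation too.

## 5. How to find a homing input sequence

The rank criterion also lets us discard all but $O(N)$ inputs. The pair graph of the remaining network can then be searched in cubic time. This section does not use fast matrix multiplication.

**Theorem 5.1.** *There is a randomized algorithm that, given a BCN (2.1), runs in time $O(MN+N^3\log N)$ and either returns a homing input sequence or reports failure. If the BCN is reconstructible, it returns a sequence with probability at least $2/3$.*

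*Proof.* *Step 1: selecting inputs.* Prepare the BCN as in Section 4.3. If the recurrent part has one state, take $J=\{1\}$ and go to Step 2. Otherwise, choose $p$ as in Algorithm 1 and compute $z$ by Gaussian elimination. Report failure if $p\mid\kappa$.

Consider the following process, starting from $X=\operatorname{span}(z)$. Draw $x\in X$ and $g\in X^\perp$ independently and uniformly. Find the least $j$ with $gA_jx\ne0$, record $j$, add $A_jx$ to $X$, and repeat. Stop if there is no such $j$.

Each recorded index increases $\dim X$, so there are at most $N$ rounds. If $X$ is not invariant, a round stops the process with probability at most $2/p$. We keep $X$ in reduced echelon form, so that everything except the search for $j$ costs $O(N^2)$ per round.

To search quickly, choose independent uniform elements $\theta_1,\dots,\theta_a\in\mathbb F_p$ once. Split $[1,a]$ into $\lceil a/N\rceil$ consecutive groups of size at most $N$, and make them the leaves of a balanced binary tree. At each node $v$, store the matrix

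$$S_v=\sum_{j\text{ below }v}\theta_jA_j.$$

Building the tree from the leaves upward costs $O(aN+N^2)$. Given $x$ and $g$, descend from the root. Go to the left child $v$ if $gS_vx\ne0$, and to the right child otherwise. At the leaf, test its indices in order. A search costs $O(N^2\log(2a))$.

The process that always finds the least index is independent of the $\theta_j$. Fix one of its runs, and consider the $O(N\log(2a))$ tests on the correct search paths. If no index below $v$ has $gA_jx\ne0$, then $gS_vx=0$. Otherwise $gS_vx$ is a nonzero linear form in the $\theta_j$, and it vanishes with probability $1/p$. Hence the implementation follows that run except with probability $O(N\log(2a)/p)$.

Report failure unless the final $X$ is the whole space. By Lemma 4.5(ii), a reconstructible BCN fails with probability at most $1/12$ when $c_0$ is large enough. The expected cost is $O(MN+N^3\log(2M))$. Considering the cases $M\le N^4$ and $M>N^4$ separately, this is $O(MN+N^3\log N)$. We impose a time limit as in Theorem 4.6.

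*Step 2: restricting the network.* Return to the original state set. By a backward breadth-first search, choose for each non-recurrent state an input that brings it closer to the recurrent part. Keep these inputs, the inputs in $J$, and the recorded indices that belong to $[1,M]$. At most $3N$ inputs are kept.

The restricted network has the same terminal components, and $J$ is connecting for it with the same vector $\pi$. It is reconstructible by Lemma 4.5(i) and Theorem 3.2, or by Proposition 3.1 if only one state is recurrent.

*Step 3: building the sequence.* We adapt Eppstein's method [6] to networks with outputs. The weighted pair graph of the restricted network has $O(N^3)$ labeled edges. Search it backward from the vertices resolved by a single input. This assigns to each vertex $\{x,x'\}$ a resolving sequence $U_{x,x'}$ of length at most $N(N-1)/2$. The sequence is either a single input or has the form $jU_{xj,x'j}$, and it is stored by a pointer.

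Describe the effect of a sequence by two arrays indexed by the initial state. The first gives the final state. The second gives a label in $[1,N]$, with equal labels exactly for equal output sequences. The arrays of a concatenation are obtained from those of its two parts in time $O(N)$, using radix sorting to rename pairs of labels. The arrays of all sequences $U_{x,x'}$ therefore cost $O(N^3)$.

Start with the empty sequence $U$. While two initial states have equal labels but different final states $x,x'$, append $U_{x,x'}$ and update the arrays. For each label, count the distinct final states that occur with it, and subtract one. The sum of these numbers is initially at most $N-1$. No group contributes more after an extension, and the chosen group contributes less, because it either splits or has two of its states merged. So at most $N-1$ extensions occur. The final sequence is homing, and it can be written out in time $O(N^3)$. ∎

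With constant output, Theorem 5.1 finds a reset word, and it improves the bound $O(MN^2+N^3)$ whenever $M/(N\log N)\to\infty$. Together with Proposition 4.8(i), it shows that for $m\ge2n+\log_2n$, both determining reconstructibility and finding a homing input sequence have randomized complexity $\Theta(2^{n+m})$.

## 6. Concluding remarks

We expressed reconstructibility as a rank condition on the recurrent states, and checked this condition with one-sided error in time $O(MN\log^2N+N^\tau)$ for any $\tau>\omega$. When $M\ge N^\gamma$ with $\gamma>\omega-1$, the cost is within logarithmic factors of the cost of reading the transition table.

Two questions remain. The first is whether the term $N^\tau$ can be lowered to $N^2$ or below, which would extend the improvement to networks with few inputs. The second is whether the term $MN^2$ can be avoided by a deterministic algorithm.
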